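# The cost of following a track for the relativistic Maxwell–Newton–Lorentz equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Meyer, Schnepp and Thoma, a relativistic charge coupled to its own field is steered by a static magnetic field, whose harmonic potential is controlled through Dirichlet data. We estimate how closely controls of norm at most $M$ can make the particle follow a track. The tracks are graphs of slope at most $1/2$ with $s\ge2$ bounded derivatives. The particle enters tangentially with sufficiently large momentum, and its charge distribution is of class $C^{s-1}$. We prove that the worst-case error lies between $c(\log M)^{-s-1}$ and $C(\log M)^{-s}$. If the field strength on the track is limited to $(\log M)^\beta$ with fixed $\beta\ge s$, the error is $(\log M)^{-s}$ up to a factor $O((\log\log M)^4)$. The lower bounds come from a track of period $h$ and amplitude of order $h^s$, which costs at least $e^{c/h}$ at relative accuracy $h$. An example shows that the same track costs only $e^{o(1/h)}$ at any fixed relative accuracy.

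**Key words.** Optimal control, Abraham model, Dirichlet control, cost of tracking, harmonic approximation.

**AMS subject classification.** 49J20, 35Q61, 78A35, 41A25, 93B05

## 1 Introduction

Meyer, Schnepp and Thoma [9] study the steering of a charged particle in an accelerator tube. The particle is coupled to Maxwell's equations through the Abraham model [13]. The control is the Dirichlet datum $u\in L^2(\Gamma)$ of a harmonic potential, whose gradient is the external magnetic field. They prove well-posedness, existence of optimal controls and first-order optimality conditions. One purpose of their optimization is to keep the particle near a desired track. We ask how well this can be done by any control of a given size.

We consider tracks that are graphs of slope at most $1/2$ with $s\ge 2$ bounded derivatives. The particle enters tangentially with large momentum, and its charge distribution is of class $C^{s-1}$; see Assumption 3.1. Let $\mathcal E(M,K)$ be the worst-case tracking error when $\|u\|_{L^2(\Gamma)}\le M$ and the field strength on the track is at most $K$. For large $M$ and $(\log M)^s\le K\le\infty$ we prove

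$$
\frac{c}{(\log M)^s\,\big(\log\min\{K,M\}+(\log\log M)^4\big)}\le \mathcal E(M,K)\le \frac{C}{(\log M)^s}. \tag{1.1}
$$

The exponent $s$ is therefore sharp whenever $\log K=(\log M)^{o(1)}$. Without any restriction on the field, at most one further power of $\log M$ can be gained. We do not determine whether such a gain occurs. In either case, the worst-case optimal value of the tracking problem in [9] decays only logarithmically in the Tikhonov parameter.

Such a bound is suggested by the exponential decay of short-wavelength harmonic fields away from the boundary, known in undulator design from Halbach's formulas [5]. But a short-wavelength orbit does not need a short-wavelength field. Indeed, we construct fields of period $\nu h$, containing only the longitudinal harmonics $0,1,2$, that reproduce a given small orbit of period $h$ to any fixed relative accuracy. The integer $\nu$ is arbitrary. A proof of the lower bound must therefore use the nonlinear dynamics.

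We now compare with earlier work. Later studies of optimal magnetic control of plasmas, such as [7, 17], concern existence and optimality conditions. Glass and Horsin [4] steer fluid particles by time-dependent harmonic gradients. The closest result known to us is that of Ammari, Hmidi and Yang [1], who make planar point vortices follow analytic arcs approximately by stationary harmonic controls. Their result is qualitative. Our upper bound shares their mechanism, a large multiple of a harmonic gradient tangent to the curve.

For linear equations, Rüland and Salo [12] proved that Runge approximation has exponential cost, and Koch, Rüland and Salo [8] developed general compactness methods for such lower bounds. Upper bounds for the cost of tracking in the heat equation are given in [2]. These results do not yield (1.1). The particle senses the field only along an unknown curve, and Gronwall's lemma bounds the Lipschitz constant of the control-to-state map only by $e^{CM}$. We know of no earlier tracking rate for this model, even without the self-field. The classical tools we use are credited where they occur.

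Section 2 recalls the model, and Section 3 defines the tracking problem. Sections 4 and 5 prove the upper and lower bounds for the cost. Section 6 derives (1.1) and its consequences, and Section 7 contains the example. Four lemmas from function theory are proved in the appendices.

## 2 Statement of the model

We set all physical constants equal to one. Other values change only the constants in the assumptions and estimates.

Let $\Omega\subset\mathbb R^3$ be the cavity and $\Gamma$ its boundary. The charge distribution $\varphi\in C^{2,1}(\mathbb R^3)$ is radial and nonnegative, has integral one, and is supported in a ball of radius $R$ about the origin. The particle must stay in a closed set $\tilde\Omega\subset\Omega$ with $\operatorname{dist}(\tilde\Omega,\Gamma)>R$. A control for which it does so on $[0,T]$ is called *admissible*.

For $u\in L^2(\Gamma)$, let $\eta$ be the very weak solution of $\Delta\eta=0$, $\eta|_\Gamma=u$, and put $b=\nabla\eta$. We write $\|u\|=\|u\|_{L^2(\Gamma)}$. By [9, Lemma 3.9], $\|\eta\|_{L^2(\Omega)}\le C\|u\|$. Hence $|b|\le C\|u\|$ on $\tilde\Omega$. By the mean value property, the average of $b$ against $\varphi(\cdot-r)$ equals $b(r)$ for $r\in\tilde\Omega$.

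Let $\mathcal G(t)$ be the unitary Maxwell group on $\mathcal X=L^2(\Omega;\mathbb R^6)$ for a perfectly conducting wall. As long as $r(t)\in\tilde\Omega$, the state system is

$$
\begin{aligned}
(E,B)(t)&=\mathcal G(t)(E_0,B_0)-\int_0^t\mathcal G(t-\tau)\big(\varphi(\cdot-r(\tau))v(\tau),0\big)\,d\tau,\\
\dot r&=v=p/m,\qquad m=\sqrt{1+|p|^2},\\
\dot p&=v\times b(r)+F,\qquad F=E_\varphi+v\times B_\varphi ,
\end{aligned}\tag{2.1}
$$

with $r(0)=r_0$ and $p(0)=p_0$. Here $E_\varphi(t)$ and $B_\varphi(t)$ are the averages of $E(t)$ and $B(t)$ against $\varphi(\cdot-r(t))$. The sign used in [9, (3.5)] amounts to replacing $u$ by $-u$, which is immaterial here.

Every control determines a unique state with $r,p\in C^1([0,T];\mathbb R^3)$ [9, Theorem 4.3]. The optimal control problem is

$$
\min\Big\{\int_0^TJ_1(r(t))\,dt+J_2(r(T))+\frac\alpha2\|u\|^2:\ u\text{ admissible}\Big\}.\tag{P}
$$

## 3 The tracking problem

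**3.1. Standing assumptions and notation.** We identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$ and write

$$r=(x,\zeta),\quad \zeta=y+iz,\quad p=(p_x,P),\quad b=(b_x,b_\perp),\quad F=(F_x,F_\perp).$$

The momentum equation becomes

$$
\dot p_x=\operatorname{Im}\big(\overline{\dot\zeta}\,b_\perp\big)+F_x,\qquad \dot P=i\big(\dot x\,b_\perp-b_x\dot\zeta\big)+F_\perp.\tag{3.1}
$$

We denote by $D(x,\varrho)\subset\mathbb C$ the closed disc with center $x$ and radius $\varrho$, and set $D_\varrho=D(0,\varrho)$. Put
$$F_0=\|\varphi\|_{L^2}\big(\|(E_0,B_0)\|_{\mathcal X}+T\|\varphi\|_{L^2}\big).$$

**Assumption 3.1.**

1. The domain $\Omega$ is bounded and Lipschitz, $\Omega$ and $\tilde\Omega$ satisfy [9, Assumption 3.4], and $(E_0,B_0)\in\mathcal X$.
2. An integer $s\ge2$ is fixed, and $\varphi\in C^{s-1}(\mathbb R^3)$.
3. We have $r_0=0$ and $p_0=(|p_0|,0,0)$ with $|p_0|>F_0T$. We let $v_*$ be the speed corresponding to the momentum $|p_0|-F_0T$.
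4. A length $0<\ell\le v_*T/2$ is fixed, and $[0,T]\times D_\ell$ lies in the interior of $\tilde\Omega$.

This assumption holds throughout. Positive constants $c,C$ may depend on these data, but never on the control.

**Lemma 3.2.** *There is a $C^{s-1}$ map $\Theta:\mathbb R\times\tilde\Omega\to\mathcal L(\mathbb R^6,\mathcal X)$, bounded together with its derivatives, such that $V(t)=\mathcal G(-t)(E,B)(t)$ satisfies*

$$
\dot V=-\Theta(t,r)(v,0),\qquad (E_\varphi,B_\varphi)=\Theta(t,r)^*V.\tag{3.2}
$$

*The quantities $V,p,F,\dot m,E_\varphi,B_\varphi,\dot E_\varphi,\dot B_\varphi$ are bounded independently of $u$, and $|v|\ge v_*$.*

*Proof.* Put $\Theta(t,r)\xi=\mathcal G(-t)(\varphi(\cdot-r)\xi)$. Compactly supported $C^j$ fields lie in the domain of the $j$-th power of the Maxwell operator, which acts on them by differentiation. This gives the regularity of $\Theta$, and (3.2) restates (2.1). Unitarity gives the bound for $V$ and $|(E_\varphi,B_\varphi)|\le F_0$. Magnetic forces do no work, so $\dot m=v\cdot E_\varphi$ and $\big||p|-|p_0|\big|\le F_0T$. Differentiating the second identity in (3.2) gives the remaining bounds. ∎

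**3.2. Tracks and tracking error.** Fix $A>0$.

**Definition 3.3.** The class $\mathcal T$ consists of all $\gamma\in W^{s,\infty}(\mathbb R;\mathbb C)$ that vanish for $x\le0$ and satisfy
$$|\gamma|\le\ell,\qquad|\gamma'|\le\tfrac12,\qquad|\gamma^{(s)}|\le A.$$
For a continuous track $\gamma$ and a control $u$, put
$$
\operatorname{err}(u,\gamma)=\max_{0\le t\le T}|\zeta(t)-\gamma(x(t))|,\qquad \operatorname{peak}(u,\gamma)=\max_{0\le x\le\ell}|b(x,\gamma(x))|.
$$
If $u$ is not admissible or $x(T)<\ell$, we set $\operatorname{err}(u,\gamma)=\infty$ instead. Finally,
$$
\mathcal E(M,K)=\sup_{\gamma\in\mathcal T}\ \inf\{\operatorname{err}(u,\gamma):\ \|u\|\le M,\ \operatorname{peak}(u,\gamma)\le K\}.
$$

Thus the particle has to cover the distance $\ell$, but its timing is free.

## 4 Construction of tracking controls

We need a quantitative form of the classical guiding center approximation [10] that includes the self-force.

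**Lemma 4.1.** *Let $b=\Lambda\nabla H$ with $H$ harmonic and $\Lambda>0$, and put $\hat b=b/|b|$. Suppose that on an initial time interval the trajectory stays in $\tilde\Omega$ and that along it*
$$\tfrac12\le\partial_xH\le|\nabla H|\le2,\qquad 1+|\nabla^2H|^2+|\nabla^3H|\le S.$$
*Then on this interval*
$$|p\times\hat b|^2\le4|p_0\times\hat b(0)|^2+CS/\Lambda,\tag{4.1}$$
*and $\zeta_c=\zeta-iP/b_x$ satisfies*
$$
|\zeta_c-\zeta|\le\frac C\Lambda,\qquad \Big|\dot\zeta_c-\dot x\,\frac{b_\perp}{b_x}\Big|\le\frac{C(1+|\nabla^2H|)}{\Lambda}.\tag{4.2}
$$
*If also $\hat b_x\ge3/4$ along the trajectory and the right side of (4.1) is sufficiently small, then $\dot x\ge v_*/2$.*

*Proof.* By (3.1), $\dot\zeta=\dot x\,b_\perp/b_x+i(\dot P-F_\perp)/b_x$. This gives (4.2).

Let $\mathcal M(r,p)=|p\times\hat b|^2/|\nabla H|$. This function is invariant under the rotations $R_\theta$ generated by $p\mapsto p\times\hat b$. Hence its derivative along the trajectory is
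$$q(t,r,p)=v\cdot\nabla_r\mathcal M+\big(E_\varphi(t)+v\times B_\varphi(t)\big)\cdot\nabla_p\mathcal M.$$
Write $p=p_\parallel\hat b+p^\circ$ with $p^\circ\perp\hat b$. The second term equals $2(E_\varphi+m^{-1}p_\parallel\hat b\times B_\varphi)\cdot p^\circ/|\nabla H|$, so its mean over the rotations is zero. The mean of the first term is
$$
-\frac{p_\parallel|p^\circ|^2}{m|\nabla H|^2}\big(|\nabla H|\operatorname{div}\hat b+\hat b\cdot\nabla|\nabla H|\big)=-\frac{p_\parallel|p^\circ|^2}{m|\nabla H|^2}\,\Delta H=0.
$$
Therefore $q_1=\frac1{2\pi}\int_0^{2\pi}\theta\,q(t,r,R_\theta p)\,d\theta$ solves $(p\times\hat b)\cdot\nabla_pq_1=q$. By Lemma 3.2, $q_1=O(\sqrt S)$ and its first derivatives are $O(S)$. It follows that
$$\frac d{dt}\Big(\mathcal M-\frac{mq_1}{|b|}\Big)=O(S/\Lambda),$$
which proves (4.1).

If the right side of (4.1) is small, then $p_\parallel$ stays positive and $v$ is close to $|v|\hat b$. This proves the last assertion. ∎

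The next lemma is a Jackson theorem on curves. Appendix A proves it by the method of pseudoanalytic extension [3].

**Lemma 4.2.** *Let $\phi\in W^{s,\infty}(\mathbb R)$ be real with $|\phi'|\le1/2$, and let $f\in W^{s,\infty}(\mathbb R;\mathbb C)$ have compact support. For $N\ge N_0$ there is an entire function $\Phi$ with $|\Phi(w)|\le e^{CN(1+|w|^2)}$ such that $\rho(x)=\Phi(x+i\phi(x))-f(x)$ satisfies*
$$|\rho|\le CN^{-s},\qquad|\rho'|\le CN^{1-s}.$$
*Moreover, $|\Phi''|\le C$ and $|\Phi'''|\le CN$ within distance $1/N$ of the graph of $\phi$. The constants depend only on $s$, the two norms and the support of $f$.*

**Theorem 4.3.** *There are $C,N_0$ such that, for every $\gamma\in\mathcal T$ and $N\ge N_0$, some control satisfies*
$$\|u\|\le e^{CN},\qquad\operatorname{peak}(u,\gamma)\le2N^s,\qquad\operatorname{err}(u,\gamma)\le CN^{-s}.$$

*Proof.* Write $\gamma=\gamma_1+i\gamma_2$. On $[-1,T+1]$ set
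$$f_j(x)=\int_0^x\big(\tfrac12-i\gamma_j'\big)(1+i\gamma_j')\,dx,$$
and cut this function off outside that interval. Lemma 4.2 with $\phi=\gamma_j$ gives $\Phi_j$ and $\rho_j$. Define
$$H=\operatorname{Re}\Phi_1(x+iy)+\operatorname{Re}\Phi_2(x+iz),\qquad u=N^sH|_\Gamma.$$
Then $b=N^s\nabla H$ and $\|u\|\le e^{CN}$.

On the track,
$$\Phi_j'=\tfrac12-i\gamma_j'+\frac{\rho_j'}{1+i\gamma_j'},\qquad\text{so}\qquad\nabla H=(1,\gamma')+O(N^{1-s}).$$
This gives the bound for the peak field. It also shows that $(b_\perp/b_x)(x,\gamma(x))-\gamma'(x)$ is real-linear in $\rho_1',\rho_2'$, with uniformly Lipschitz coefficients, up to $O(N^{2-2s})$. Since $s\ge2$, integration by parts yields
$$
\Big|\int_0^{x_1}\Big(\frac{b_\perp}{b_x}(x,\gamma(x))-\gamma'(x)\Big)dx\Big|\le CN^{-s}\qquad(0\le x_1\le T).\tag{4.3}
$$

As long as the particle stays in $\tilde\Omega$ and in the tube $-1\le x\le T$, $|\zeta-\gamma(x)|\le1/N$, Lemma 4.1 applies with $\Lambda=N^s$, $S=CN$ and $|\nabla^2H|\le C$. Since $\gamma'(0)=0$, the right side of (4.1) tends to zero. Hence $\dot x\ge v_*/2$ for large $N$. From (4.2) and (4.3),
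$$|\zeta(t)-\gamma(x(t))|\le CN^{-s}+C\int_0^t|\zeta-\gamma(x)|\,d\tau.$$
Gronwall's lemma bounds the left side by $CN^{-s}$. So the particle never leaves the tube or $\tilde\Omega$, and $x(T)\ge v_*T/2\ge\ell$. ∎

## 5 A lower bound for the cost

**5.1. Harmonic fields near the axis.** The potential $\eta$ extends holomorphically to a fixed complex neighborhood of $[0,\ell]\times\{0\}$, where it is bounded by $C\|u\|$. Set
$$\hat\eta(x,\zeta,\zeta^*)=\eta\Big(x,\frac{\zeta+\zeta^*}2,\frac{\zeta-\zeta^*}{2i}\Big)$$
and
$$
\omega(x)=\partial_x\hat\eta(x,0,0),\quad G(x,\zeta)=2\partial_\zeta\hat\eta(x,\zeta,0),\quad \psi(x,\zeta)=-i\big(\hat\eta(x,\zeta,0)-\hat\eta(x,0,\bar\zeta)\big).
$$
All three functions are holomorphic in $x$. The function $\psi$ is harmonic in $\zeta$, with $\psi(x,0)=0$ and $G=2i\partial_\zeta\psi$. For real $x$ we have $\psi=\operatorname{Im}\int_0^\zeta G\,d\zeta$.

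The following lemmas are proved in Appendix B. They rest on Vekua's expansion [15], the Bernstein–Szegő inequality [11], and Kolmogorov's argument for Cauchy integrals, respectively.

**Lemma 5.1.** *Let $x_0\in[0,\ell]$, let $\varrho$ be small, and let $\sigma\le\varrho/8$. Suppose that $|\omega|\le S_0$ and $|G|\le S_1$ on $D(x_0,\varrho)\times D_\sigma$. Then, for real $x$ with $|x-x_0|\le\varrho/2$ and for $|\zeta|\le\sigma$,*
$$
|b_\perp-\overline G|\le C\Big(\frac\sigma\varrho S_0+\frac{\sigma^2}{\varrho^2}S_1\Big),\qquad |b_x-\omega|\le C\frac\sigma\varrho(S_0+S_1).
$$

**Lemma 5.2.** *Let $k\ge4$, and let $f$ be a complex-valued harmonic function with $|f|\le S$ on $D_\sigma$ and $|f|\le e^kS$ on $D_{2\sigma}$. Then $|f|\le CS$ and $|\nabla f|\le CkS/\sigma$ on $D_{\sigma(1+1/k)}$.*

**Lemma 5.3.** *Let $U$ be continuous and subharmonic in $|z|<3$, with $|U|\le N$. For $0<\varrho<1/2$,*
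$$\int_{-1}^1\Big(\max_{D(x,\varrho)}U-U(x)\Big)^{1/2}dx\le C(N\varrho)^{1/2}.$$

**5.2. The test track.**

**Definition 5.4.** Fix a smooth $1$-periodic function $g:\mathbb R\to D_4$ with the following properties.

1. We have $g=0$ on $[0,1/4]$ and $|g|\le1$ on $[0,1/2]$.
2. At two points $\tau_1,\tau_2\in\,]0,1/2[$, the triple $(g,g',g'')$ equals $(0,1,0)$ and $(0,0,1)$, respectively.
3. A closed subinterval of $]0,1/2[$ is mapped onto the unit circle. Two closed subintervals of $]1/2,1[$ are mapped onto the circles of radii $2$ and $4$ about the origin.

For $0<\kappa\le1$ and $h>0$, put $a=\kappa h^s$. The *test track* is $\gamma_h(x)=a\,g(x/h)$ for $x\ge0$, extended by zero.

In the proof below, the two outer circles bound the field. On the inner part, the track then visits the axis with three different pairs of slope and curvature. A field that varies slowly in $x$ cannot produce all three.

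**Theorem 5.5.** *Fix $\kappa\in\,]0,1]$ and a compact interval $I\subset[0,\ell]$ of positive length. There is $c_0>0$ with the following property. Let $0<h<c_0$ and $K\ge1$, and let $u$ be an admissible control for which the particle reaches the right end of $I$. Suppose that $|b(x,\gamma_h(x))|\le K$ for $x\in I$, and that*
$$
|\zeta(t)-\gamma_h(x(t))|\le\frac{c_0\,a}{\log K+\log^4(1/h)}\qquad\text{whenever }x(t)\in I.
$$
*Then $\|u\|\ge e^{c_0/h}$.*

*Proof.* Suppose that there are counterexamples with $c_0\to0$. All limits refer to this sequence. Write $\gamma=\gamma_h$ and $\xi=\zeta-\gamma(x)$, and denote the assumed bound for $|\xi|$ by $\varepsilon=\delta a$. We may decrease $K$ so that $K\le C(1+\|u\|)$. With
$$n=\log(1/h),\qquad N=\log(2+\|u\|)+n,\qquad k=\log K+n^4,$$
we then have
$$h\to0,\qquad Nh\to0,\qquad kh\to0,\qquad\delta k\to0.\tag{5.1}$$
Choose $L\to\infty$ so slowly that $\varrho=Lh$ satisfies $N\varrho\to0$. We use $a\le h^2$ throughout.

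*Step 1: choice of a period.* For complex $x$, define
$$
\begin{aligned}
w_0(x)&=\max\Big\{1,\ |\omega(x)|,\ \max_{D_{4a}}|G(x,\cdot)|\Big\},\\
w_1(x)&=\max\Big\{h^{-1},\ |\omega(x)|,\ \max_{D_{2a}}|\psi(x,\cdot)|\Big\},\\
w_2(x)&=\max\Big\{\frac a{h^2},\ \frac ah|\omega(x)|,\ \frac ah|G(x,0)|,\ h^{s-1}|\partial_x^{s-1}G(x,0)|,\ \max_{D_a}|G(x,\cdot)-G(x,0)|\Big\}.
\end{aligned}
$$
On a fixed neighborhood of $I$, the functions $\log w_j$ are continuous, subharmonic and $O(N)$. By a rescaling of Lemma 5.3, all points $x_0$ of a fixed interval about the midpoint of $I$, apart from a set of measure $o(1)$, satisfy
$$w_j\le2w_j(x_0)\quad\text{on }D(x_0,\varrho),\qquad j=0,1,2.\tag{5.2}$$

The time that $x(t)$ spends in $[x_0,x_0+2h]$ has integral at most $2hT$ with respect to $x_0$. We can therefore choose $x_0$ so that (5.2) holds and this time is at most $Ch$. Fix a period $[jh,(j+1)h]$ in $[x_0,x_0+2h]$, and let $I_1$ be its first half.

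Every closed subinterval of this period has a *passage*: a time interval during which $x(t)$ goes from its left end to its right end without leaving it. Each passage lasts at most $Ch$. We do not assume that $x(t)$ is monotone.

By (5.2) and Cauchy's estimate, each holomorphic function entering $w_j$, with its weight, varies by $O(w_j(x_0)/L)$ on $|x-x_0|\le3h$.

*Step 2: the outer circle.* On the part of the track over the chosen period, Lemma 5.1 gives
$$b=\big(\omega(x_0),\overline{G(x_0,\zeta)}\big)+o(w_0(x_0)).$$
The track covers the circle $|\zeta|=4a$, and $|b|\le K$ on the track. The maximum principle gives $w_0(x_0)\le K+o(w_0(x_0))$, so $w_0(x_0)\le2K$. Consequently,
$$|\psi|\le16aK\le K\quad\text{on }D(x_0,\varrho)\times D_{4a}.\tag{5.3}$$

*Step 3: the middle circle.* Put $S=w_1(x_0)$. By (5.2), (5.3) and Lemma 5.2,
$$
|\psi|\le CS,\qquad|G|+|\nabla_\zeta\psi|\le CkS/a\qquad\text{on }D(x_0,\varrho)\times D_{2a(1+1/k)}.\tag{5.4}
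$$
Consider a passage through the subinterval that $\gamma$ maps onto the circle $|\zeta|=2a$. By (5.1), $\zeta(t)$ stays in $D_{2a(1+1/k)}$. Since $ak\le\varrho$, Lemma 5.1 gives $b_\perp-\overline G=O(S/\varrho)$. Thus (3.1) yields
$$
\frac d{dt}\big(p_x+\psi(x,\zeta)\big)=\dot x\,\partial_x\psi+\operatorname{Im}\big(\overline{\dot\zeta}\,(b_\perp-\overline G)\big)+F_x=O(S/\varrho+1).
$$
The momentum is bounded and $S\ge1/h$. So $\psi(x,\zeta)$ varies by $o(S)$ during the passage. Moreover,
$$\psi(x,\zeta)-\psi(x_0,\gamma(x))=O(S/L+\delta kS)=o(S).$$
Hence $\psi(x_0,\cdot)$ has oscillation $o(S)$ on the circle $|\zeta|=2a$. Its mean is zero, so it is $o(S)$ on $D_{2a}$. The maximum defining $S$ is therefore attained by one of the first two entries.

Write $w=w_2(x_0)$ and $\omega_0=\omega(x_0)$. We have shown that $S=\max\{h^{-1},|\omega_0|\}\le hw/a$. Now (5.4) gives
$$|G|\le Cw/a^2\quad\text{on }D(x_0,\varrho)\times D_{2a}.\tag{5.5}$$
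The rest of the proof shows that all five entries of $w$ are $o(w)$.

*Step 4: the field near the inner part.* By (5.5), Lemma 5.2 applies to $G(x,\cdot)-G(x,0)$ with $3sn$ in place of $k$. On $D(x_0,\varrho)\times D_{a(1+1/(3sn))}$ this difference is $O(w)$, and its $\zeta$-derivative is $O(nw/a)$.

Let $G_0=G(x_0,\cdot)-G(x_0,0)$. Let $Q$ be the Taylor polynomial of degree $s-1$ at $x_0$ of the function $\overline{G(x,0)}$ of the real variable $x$. Lemma 5.1 with $S_0=S_1=Chw/a$ gives
$$b=(\omega,\overline G)+o(w)\qquad\text{for }|x-x_0|\le3h,\quad|\zeta|\le a\big(1+\tfrac1{3sn}\big).$$
In this region, therefore,
$$b_\perp=Q(x)+\overline{G_0(\zeta)}+o(w),\qquad b_x=\omega_0+o(hw/a).\tag{5.6}$$
The derivatives of $\omega$ and $G(\cdot,0)$ are $O(w/a)$ there. So $b$ has oscillation $O(w)$ on every ball contained in the region. The interior gradient estimate, on balls of radius $a/(6sn)$, gives
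$$
|b|\le Chw/a,\qquad|\nabla b|\le Cnw/a\qquad\text{on }I_1\times D_{a+\varepsilon}.\tag{5.7}
$$

*Step 5: the averaged equation of motion.* Put $\mu=h/n^2$. Fix $\chi_0\in C_c^\infty(]-1,1[)$ with integral one. For $[x_1-\mu,x_1+\mu]\subset I_1$, let $\chi(x)=\mu^{-1}\chi_0((x-x_1)/\mu)$. All estimates below are uniform in $x_1$.

Integrating over a fixed passage through $I_1$, define
$$\Xi=\int\chi(x)\,(\dot P-F_\perp)\,dt.$$
By (3.1) and integration by parts,
$$
-i\,\Xi=\int\chi\,\big(b_\perp(r)-b_x(r)\gamma'(x)\big)\dot x\,dt+\int\xi\,\frac d{dt}\big(\chi\,b_x(r)\big)\,dt.
$$
By (5.7), the last integral is $O(\delta n^4w)$. Replacing $r$ by $(x,\gamma(x))$ in the first integral costs $O(\delta n^3w)$. Both errors are $o(w)$. After this replacement the integrand is $\dot x$ times a function of $x$, so the integral equals an ordinary integral in $x$.

On the support of $\chi$, both $G_0(\gamma)$ and $\omega_0\gamma'$ vary by $O(w/n)$. With $Q_\mu(x_1)=\int\chi Q\,dx$, formula (5.6) gives
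$$-i\,\Xi=Q_\mu(x_1)+\overline{G_0(\gamma(x_1))}-\omega_0\gamma'(x_1)+o(w).\tag{5.8}$$

On the other hand, $\dot xP=p_x\dot\zeta$ implies
$$\int\chi\dot P\,dt=-\int\chi'p_x\gamma'\dot x\,dt+\int\xi\,\frac d{dt}(\chi'p_x)\,dt.$$
Since $F$ is bounded and $|\dot p_x|\le Chw/a$, we obtain
$$
|\Xi|\le Ch\Big(\frac1\mu+\frac a{h\mu^2}+\frac\varepsilon{\mu^3}+\frac{\varepsilon hw}{a\mu^2}\Big)\le Cn^4+o(w).\tag{5.9}
$$

The track vanishes on the first half of $I_1$. Thus (5.8) and (5.9) give $|Q_\mu|\le Cn^4+o(w)$ on an interval of length at least $h/5$. On polynomials of degree at most $s-1$, rescaled by $h$, the map $Q\mapsto Q_\mu$ tends to the identity. Equivalence of norms yields
$$|Q|\le Cn^4+o(w)\quad\text{on }[x_0,x_0+2h].\tag{5.10}$$

*Step 6: the self-force.* We claim that
$$\Xi=p_*\gamma''(x_1)-\tilde Q(x_1)+o(w),\tag{5.11}$$
where $p_*\ge c$, $\tilde Q$ is a polynomial of degree at most $s-2$, and neither depends on $x_1$.

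If $w\ge n^5$, this follows from (5.9) with $p_*=1$ and $\tilde Q=0$, because $\gamma''=O(1)$. So assume $w<n^5$.

During the passage, $|b_\perp|\le Cn^5$ by (5.6) and (5.10). Hence
$$|\zeta|\le2a,\qquad|\ddot\zeta|\le Cn^5+C(hw/a)|\dot\zeta|.$$
The passage lasts at least $h/2$. Landau's interpolation inequality gives $\|\dot\zeta\|_\infty^2\le C(a\|\ddot\zeta\|_\infty+a^2/h^2)$. Absorbing the term containing $\|\dot\zeta\|_\infty$ and using $a\le h^2w$, we find
$$a+\|\dot\zeta\|_\infty^2\le C(an^5+h^2w^2)\le Ch^2n^5w=o(w).\tag{5.12}$$
In particular, $|\dot\zeta|\le Chn^5$, so $\dot p_x=O(1)$. The mean of $\dot x$ over the passage is at least $c$. Therefore $p_x=p_*+O(h)$ for some $p_*\ge c$, and we may use $x$ as the independent variable. Then $P=p_x\zeta'$, and
$$
\int\chi\dot P\,dt=\int(\chi'p_x)'\zeta\,dx=p_*\int\chi\gamma''\,dx+O\Big(\frac a\mu+\frac{ah+\varepsilon}{\mu^2}\Big)=p_*\gamma''(x_1)+o(w).\tag{5.13}
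$$

It remains to treat $F_\perp$. By Lemma 3.2, the triple $Y=(t,m,V)$ satisfies
$$
t'=\frac{\sqrt{1+|\zeta'|^2}}{\sqrt{1-m^{-2}}},\qquad m'=E_\varphi\cdot(1,\zeta'),\qquad V'=-\Theta(t,r)\big((1,\zeta'),0\big),
$$
and $m\ge1+c$. This system has the form
$$Y'=\Psi_0(x,Y)+\Psi_1(x,Y)\zeta'+O(|\zeta|+|\zeta'|^2),$$
where $\Psi_0,\Psi_1$ are fixed maps with bounded $C^{s-1}$ norms near the relevant values, and $\Psi_1$ acts real-linearly.

Let $Y_0$ solve $Y_0'=\Psi_0(x,Y_0)$ on $I_1$, with the same initial value as $Y$. Gronwall's lemma, applied to $Y-\Psi_1(x,Y)\zeta-Y_0$, and (5.12) give $Y-Y_0=o(w)$. Now
$$F_\perp t'=\big((E_\varphi)_\perp t'+i(B_\varphi)_\perp\big)-i(B_\varphi)_x\zeta'.$$
Up to $o(w)$, the first bracket is a fixed $C^{s-1}$ function of $(x,Y_0(x))$. By Taylor's theorem it is a polynomial of degree at most $s-2$, up to $o(w)+O(h^{s-1})$. The last error is also $o(w)$, since $w\ge\kappa h^{s-2}$. Integration by parts shows that the remaining term contributes $O(a/\mu)=o(w)$ to $\int\chi F_\perp\,dt$. Together with (5.13), this proves (5.11).

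*Step 7: the contradiction.* Put $Q_*=Q_\mu-i\tilde Q$. Equations (5.8) and (5.11) give
$$Q_*(x_1)+\overline{G_0(\gamma(x_1))}-\omega_0\gamma'(x_1)+ip_*\gamma''(x_1)=o(w).\tag{5.14}$$
On the first half of $I_1$ this says that $Q_*=o(w)$. Since $Q_*$ has degree at most $s-1$, the same holds on all of $I_1$. The coefficients of degree $s-1$ in $Q_*$ and $Q$ agree, so
$$h^{s-1}|\partial_x^{s-1}G(x_0,0)|=o(w).$$
At the points corresponding to $\tau_1$ and $\tau_2$, equation (5.14) gives $(a/h)|\omega_0|=o(w)$ and $a/h^2=o(w)$. Along the inner circle it then gives $\max_{D_a}|G_0|=o(w)$. Finally, (5.10) gives
$$(a/h)|G(x_0,0)|\le Chn^4w+o(w)=o(w).$$
Thus $w=o(w)$, which is impossible. ∎

**Remark 5.6.** No hypothesis on the peak field is needed at relative accuracy $h$. Indeed, if $\|u\|\le e^{c_0/(2h)}$, we can take $K=Ce^{c_0/(2h)}$, and then $\log K+\log^4(1/h)\le c_0/h$ for small $h$. Consequently, for small $h$,
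$$\operatorname{err}(u,\gamma_h)\le ah\quad\Longrightarrow\quad\|u\|>e^{c_0/(2h)}.$$

## 6 Tracking rates and optimal values

**Theorem 6.1.** *Under Assumption 3.1, there are $c,C,M_0>0$ such that (1.1) holds for $M\ge M_0$ and $(\log M)^s\le K\le\infty$. In particular,*
$$c(\log M)^{-s-1}\le\mathcal E(M,\infty)\le C(\log M)^{-s}.$$

*Proof.* For the upper bound, apply Theorem 4.3 with $N$ a small multiple of $\log M$.

For the lower bound, fix $\kappa$ with $\kappa\|g^{(s)}\|_\infty\le A$, and take $I=[0,\ell/2]$ and $h=c_0/(2\log M)$. Then $\gamma_h\in\mathcal T$ for large $M$, and $M<e^{c_0/h}$. Every control under consideration has peak field at most $\min\{K,CM\}$. Theorem 5.5 gives the assertion. ∎

For infinitely smooth tracks, the two bounds match without a restriction on the field. Write $\mathcal E_\gamma(M)=\inf_{\|u\|\le M}\operatorname{err}(u,\gamma)$.

**Corollary 6.2.** *Suppose in addition that $\varphi\in C^\infty$. Every $\gamma\in\mathcal T\cap C_c^\infty$ satisfies $\mathcal E_\gamma(M)=O((\log M)^{-j})$ for all $j$. For every function $\beta(M)\to\infty$, some such track satisfies $\mathcal E_\gamma(M)\ge(\log M)^{-\beta(M)}$ along a sequence $M\to\infty$.*

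*Proof.* The first assertion follows from Theorem 4.3, applied with every order of smoothness.

For the second, choose smooth cutoffs with disjoint supports in $]0,\ell[$, the $j$-th being equal to one on an interval $I_j$. Multiply the $j$-th cutoff by a test track with parameters $s_j=s+j$, $\kappa_j$ and $h_j$. Choose $\kappa_j$ so that the product has $C^{s_j}$ norm at most $2^{-j}\min\{A,\ell,1/2\}$ for all $h_j\le1$. The sum $\gamma$ of these products lies in $\mathcal T\cap C_c^\infty$.

Theorem 5.5 on $I_j$ gives $\mathcal E_\gamma(M_j)\ge c_j(\log M_j)^{-s_j-1}$ for $M_j=e^{c_j/h_j}$ and small $h_j$. Here $c_j>0$ does not depend on the periods. It remains to choose each $h_j$ sufficiently small. ∎

**Corollary 6.3.** *Let $j(\alpha,\gamma)$ be the optimal value of (P) for*
$$J_1(x,\zeta)=|\zeta-\gamma(x)|^2,\qquad J_2(x,\zeta)=\max\{\ell-x,0\}^2.$$
*For small $\alpha>0$,*
$$c\,|\log\alpha|^{-3s-3}\le\sup_{\gamma\in\mathcal T}j(\alpha,\gamma)\le C\,|\log\alpha|^{-2s}.$$

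*Proof.* The upper bound follows from Theorem 6.1 with $M=\alpha^{-1/4}$.

For the lower bound, use the test track from the proof of that theorem with $M=1/\alpha$. An admissible control with objective at most $\min\{1,\ell^2/4\}$ satisfies $\|u\|\le M$ and $x(T)\ge\ell/2$. By Theorem 5.5, $|\zeta-\gamma(x)|$ exceeds $\varepsilon=c|\log\alpha|^{-s-1}$ at some time. This function is $2$-Lipschitz in time, so $\int_0^TJ_1\,dt\ge c\varepsilon^3$. ∎

**Remark 6.4.** Theorem 6.1 leaves the exponent of $\mathcal E(M,\infty)$ undetermined between $s$ and $s+1$. We do not claim that the exponents in Corollary 6.3 are sharp. That corollary does exclude every rate $O(\alpha^\theta)$, $\theta>0$, uniform over $\mathcal T$.

## 7 An example with subexponential cost

The relative accuracy required in Theorem 5.5 tends to zero with $h$. We show that this is necessary, whatever periodic profile is chosen. The particle will follow a curve on which the transverse field nearly vanishes. Such a curve can oscillate much faster than the field does.

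**Lemma 7.1.** *Let $g:\mathbb R\to\mathbb C$ be continuous and $1$-periodic, and let $\nu\in\mathbb N$ and $\delta>0$. There are a finite sum*
$$\Pi(\tau,Z)=\sum_{j=0}^2\sum_{l\ge0}c_{jl}\,e^{2\pi ij\tau/\nu}Z^l$$
*and a smooth $\nu$-periodic function $\tilde g$ such that, for all $\tau$,*
$$|\tilde g(\tau)-g(\tau)|\le\delta/4,\qquad\Pi(\tau,\tilde g(\tau))=0,\qquad\partial_Z\Pi(\tau,\tilde g(\tau))\ne0.$$

*Proof.* Approximate $g$ within $\delta/8$ by a generic trigonometric polynomial $g_1$ of period $\nu$. It is an immersion of $\mathbb R/\nu\mathbb Z$ whose only multiple points are finitely many transversal double points. Let $\Sigma$ be its image, and put $X(\tau)=e^{2\pi i\tau/\nu}$.

Near a double point, the two local inverses of $g_1$ give holomorphic functions $X_1,X_2$ of the form $X\circ g_1^{-1}$, with different values. Near an arc between consecutive double points, one such function, say $X_1$, is defined. The other is prescribed near both ends.

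Extend $X_2$ smoothly along the arc so that $X_2\ne X_1$. This is possible because $\mathbb C\setminus\{0\}$ is connected. Then extend it off the arc, choosing its normal derivative so that $\bar\partial X_2=0$ on the arc. If there are no double points, take $X_2=0$.

The symmetric functions $R_1=-X_1-X_2$ and $R_0=X_1X_2$ are well defined and smooth near $\Sigma$, and $\bar\partial R_j=0$ on $\Sigma$. Moreover,
$$
X(\tau)^2+R_1(Z)X(\tau)+R_0(Z)=d(\tau)(Z-g_1(\tau))+O(|Z-g_1(\tau)|^2)\tag{7.1}
$$
with $|d(\tau)|\ge c$.

We correct $R_j$ by a $\bar\partial$ argument as in [6]. The $\epsilon$-neighborhood $U_\epsilon$ of $\Sigma$ has area $O(\epsilon)$, and $\bar\partial R_j=O(\epsilon)$ on it. So the Cauchy transform of $\mathbf 1_{U_\epsilon}\bar\partial R_j$ is $O(\epsilon^{3/2})$. Subtracting it makes $R_j$ holomorphic in $U_\epsilon$. Runge's theorem then gives rational functions within $O(\epsilon^{3/2})$ of $R_j$ on $\overline{U_{\epsilon/2}}$.

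Insert these functions in (7.1). For small $\epsilon$, Rouché's theorem gives exactly one zero $\tilde g(\tau)$ in $D(g_1(\tau),\epsilon/2)$, counted with multiplicity. This zero depends smoothly on $\tau$. Clearing denominators yields $\Pi$. ∎

**Theorem 7.2.** *Let $g$ be continuous and $1$-periodic with $g(0)=0$. Fix $\kappa\in\,]0,1]$ and $\delta,\theta>0$, and put $a=\kappa h^s$ and $\gamma(x)=a\,g(x/h)$. For all sufficiently small $h$, some control satisfies*
$$\operatorname{err}(u,\gamma)\le\delta a,\qquad\operatorname{peak}(u,\gamma)\le2a^{-2},\qquad\|u\|\le e^{\theta/h}.$$

*Proof.* Put $C_0=4\pi(1+\operatorname{diam}\Omega)$, fix an integer $\nu>C_0/\theta$, and apply Lemma 7.1. The normalized Bessel functions
$$\mathcal I_l(\rho)=\sum_{j\ge0}\frac{l!\,(\rho/2)^{2j}}{j!\,(l+j)!}$$
satisfy $\mathcal I_l(\rho)\le e^\rho$ for $\rho\ge0$, and $e^{ikx}\zeta^l\,\mathcal I_l(k|\zeta|)$ is harmonic in $\mathbb R^3$. For a constant $\lambda>0$ to be chosen, set
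$$
H(x,\zeta)=x+\frac{\lambda a^2}h\operatorname{Re}\sum_{j,l}\frac{c_{jl}}{l+1}\,e^{2\pi ijx/(\nu h)}\Big(\frac\zeta a\Big)^{l+1}\mathcal I_{l+1}\Big(\frac{2\pi j|\zeta|}{\nu h}\Big).
$$
We use the potential $\eta=a^{-2}H(x,\zeta-\zeta_*)$, with a shift $|\zeta_*|\le\delta a$. For small $h$ its boundary value satisfies
$$\|u\|\le h^{-C}e^{C_0/(\nu h)}\le e^{\theta/h}.$$

For $\zeta=O(a)$ we have
$$\partial_xH=1+o(1),\qquad(\partial_y+i\partial_z)H=\frac ah\Big(\lambda\,\overline{\Pi(x/h,\zeta/a)}+o(1)\Big),$$
together with $|\nabla^2H|\le C/h$ and $|\nabla^3H|\le C/(ah)$. This proves the bound for the peak field. As long as $\zeta(t)=O(a)$, Lemma 4.1 applies with $\Lambda=a^{-2}$ and $S=C/(ah)$. It gives $\dot x\ge v_*/2$. In the variables $\tau=x/h$ and $Z=(\zeta_c-\zeta_*)/a$, it also gives
$$\frac{dZ}{d\tau}=\lambda\,\overline{\Pi(\tau,Z)}+o(1).$$

Write $\partial_Z\Pi(\tau,\tilde g(\tau))=\rho(\tau)e^{i\vartheta(\tau)}$, where $\rho\ge c$ and $\vartheta$ is smooth with bounded derivative. Substituting $Z=\tilde g+e^{-i\vartheta/2}W$, we obtain
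$$\frac{dW}{d\tau}=\lambda\rho\,\overline W+O(\lambda|W|^2+1)\qquad(|W|\le1).$$
The implied constant is independent of $\lambda$, provided that $h$ is small in terms of $\lambda$. Choose $0<\delta'\le\min\{\delta/8,1/2\}$ small, and then $\lambda$ large. On the boundary of the square
$$|\operatorname{Re}W|\le\delta',\qquad|\operatorname{Im}W|\le\delta',$$
the solution then moves strictly outward across the vertical sides and strictly inward across the horizontal sides.

We finish with Ważewski's shooting argument [16]. Since $\zeta_c(0)=0$, the choice
$$\zeta_*=-a\big(\tilde g(0)+e^{-i\vartheta(0)/2}W_0\big),\qquad W_0\in[-\delta',\delta'],$$
gives $W(0)=W_0$. By Lemma 3.2, the state solves a locally Lipschitz differential equation, so it depends continuously on $W_0$.

Consider the values of $W_0$ for which the solution first leaves the square, before time $T$, through the left side, and those for which it does so through the right side. These two sets are disjoint. They are relatively open by transversality, and they contain $-\delta'$ and $\delta'$, respectively. Hence they do not cover $[-\delta',\delta']$, and some solution stays in the square up to time $T$.

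For this solution $x(T)\ge\ell$, the particle stays in $\tilde\Omega$, and
$$|\zeta-\gamma(x)|\le|\zeta_*|+a(\delta/4+2\delta')+Ca^2\le a(\delta/2+3\delta')+Ca^2\le\delta a.\qquad∎$$

## Appendix A. Proof of Lemma 4.2

Regard $f$ as a function on the graph of $\phi$. Its derivatives with respect to $d/dw=(1+i\phi')^{-1}d/dx$, up to order $s-1$, form a Whitney jet, by Taylor's formula along the graph. Whitney's extension theorem [14, Chapter VI] gives $\tilde f\in C_c^{s-1,1}(\mathbb C)$ whose Taylor polynomials $T_{w_0}$ of degree $s-1$ at points $w_0$ of the graph are holomorphic. Thus
$$|\bar\partial\tilde f(z)|\le C|d|^{s-1}\qquad\text{for }z=x'+i\phi(x')+id.$$
We may take $\tilde f$ to be supported where $|d|$ is below a small fixed constant.

Let $A_1=1+\|\phi''\|_\infty$ and
$$q_z(w)=-i\operatorname{sgn}(d)\,\frac{w-z}{1+i\phi'(x')}-2A_1(w-z)^2.$$
Take $w=x+i\phi(x)+id'$ with $|d'|\le3/N$. The real part of the first term is at most $\frac{A_1}2(x-x')^2+|d'|-\frac45|d|$. Also, $\operatorname{Re}(w-z)^2\ge\frac12(x-x')^2-2(d-d')^2$. Therefore
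$$\operatorname{Re}q_z(w)\le-c\big((x-x')^2+|d|\big)+C/N.\tag{A.1}$$
Moreover, $|q_z(w)|\ge c|w-z|$. For small $|w-z|$ this follows from the definition. Otherwise it follows from (A.1), once $N$ is large.

The entire function $\mathcal K(\lambda)=e^\lambda(e^\lambda-1)/\lambda$ satisfies $\mathcal K(0)=1$. For $\operatorname{Re}\lambda\le C$ it obeys $|\mathcal K(\lambda)|\le Ce^{\operatorname{Re}\lambda}/(1+|\lambda|)$. Define
$$\Phi(w)=\frac1\pi\int\bar\partial\tilde f(z)\,\frac{1-\mathcal K(Nq_z(w))}{w-z}\,d^2z.$$
This function is entire and has the asserted growth. By the Cauchy–Pompeiu formula, for $w$ as above,
$$|\Phi(w)-\tilde f(w)|\le C\int\frac{|d|^{s-1}e^{-cN|d|}}{|w-z|(1+N|w-z|)}\,d^2z\le CN^{-s}.$$
The last bound follows on rescaling $x-x'$ and $d$ by $N$.

Hence $|\Phi-T_{w_0}|\le CN^{-s}$ on $D(w_0,2/N)$ for every $w_0$ on the graph. Cauchy's estimates give the remaining assertions. ∎

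## Appendix B. Proofs of Lemmas 5.1–5.3

*Proof of Lemma 5.1.* Put
$$\eta^0=\hat\eta(x,\zeta,0)+\hat\eta(x,0,\zeta^*)-\hat\eta(x,0,0),\qquad\mathcal J=\int_0^\zeta\!\!\int_0^{\zeta^*}.$$
The equation $4\partial_\zeta\partial_{\zeta^*}\hat\eta=-\partial_x^2\hat\eta$ gives the power series identity
$$\hat\eta=\sum_{j\ge0}(-\tfrac14)^j\mathcal J^j\partial_x^{2j}\eta^0.$$
Since $\eta$ is real, the bound for $G$ also holds for $2\partial_{\zeta^*}\hat\eta(x,0,\zeta^*)$. With $S=\varrho S_0+\sigma S_1$, Cauchy's estimates give
$$|\partial_x\eta^0-\omega|\le C\sigma S_1/\varrho,\qquad|\partial_x^l\eta^0|\le l!\,(2/\varrho)^lS\quad(l\ge1).$$
On the bidisc of radius $\sigma$, the operators $\mathcal J^j$ and $\partial_\zeta\mathcal J^j$ have norms at most $\sigma^{2j}/(j!)^2$ and $j\sigma^{2j-1}/(j!)^2$. For $j\ge1$, the $\zeta$-derivative and the $x$-derivative of the $j$-th term are therefore bounded by
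$$j\sigma^{-1}(2\sigma/\varrho)^{2j}S\qquad\text{and}\qquad Cj\varrho^{-1}(2\sigma/\varrho)^{2j}S,$$
respectively. Sum over $j$, and use $\overline{b_\perp}=2\partial_\zeta\hat\eta$ at real points. ∎

*Proof of Lemma 5.2.* Scale to $\sigma=1$, and truncate the expansion of $f$ in powers of $\zeta$ and $\bar\zeta$ at degree $J=\lceil4k\rceil$. On $D_{3/2}$ the remainder is at most $Ce^k(3/4)^JS\le CS$. Its gradient is thus $O(S)$ on $D_{5/4}$, and the truncated sum $f_J$ is $O(S)$ on $D_1$.

Szegő's inequality [11] states that $\max_{D_1}|Q'|\le J\max_{D_1}|\operatorname{Re}Q|$ for polynomials $Q$ of degree at most $J$. Applied to the real and imaginary parts of $f_J$, it bounds $\partial_\zeta f_J$ and $\partial_{\bar\zeta}f_J$ by $CkS$ on $D_1$. These are polynomials in $\zeta$ and in $\bar\zeta$, respectively. On passing to $D_{1+1/k}$ their maxima grow by at most $(1+1/k)^J\le C$. Radial integration gives the bound for $f$. ∎

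*Proof of Lemma 5.3.* By the Riesz representation,
$$U(z)=U_0(z)+\int\log|z-\xi|\,d\nu(\xi)\qquad(|z|<2).$$
Here $\nu\ge0$ is supported in $D_2$ and has mass at most $CN$. The function $U_0$ is harmonic, with $|\nabla U_0|\le CN$ on $D_{3/2}$. We may assume $\nu\ne0$.

Define $U^*$ by replacing $\xi$ in the logarithm with $\xi^*=\operatorname{Re}\xi-i(|\operatorname{Im}\xi|+2\varrho)$. Then $U\le U^*$ for $|\operatorname{Im}z|\le\varrho$. Since $\int_{\mathbb R}\log\frac{|x-\xi^*|}{|x-\xi|}\,dx=2\pi\varrho$, we have
$$\int_{-1}^1(U^*-U)\,dx\le CN\varrho.$$

The function $f(z)=i\int(z-\xi^*)^{-1}d\nu(\xi)$ has positive real part for $\operatorname{Im}z>-2\varrho$. So $\operatorname{Re}\sqrt f$ is a positive harmonic function there, comparable to $|f|^{1/2}$. Harnack's inequality gives $|f|\le C|f(x)|$ on $D(x,\varrho)$ for real $x$. Poisson's formula gives
$$\int_{-1}^1|f|^{1/2}dx\le C|f(i)|^{1/2}\le CN^{1/2}.$$
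Finally, $|\nabla U^*|\le CN+|f|$ on $D(x,\varrho)$, so
$$\max_{D(x,\varrho)}U-U(x)\le(U^*-U)(x)+C\varrho\big(N+|f(x)|\big).$$
Take square roots and integrate. ∎
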